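# A density threshold for homology modeling using autocorrelation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal extension, the cryo-EM analogue of molecular replacement, estimates a structure from Kam's autocorrelation matrices and a solved homolog. Bhamre, Zhang & Singer (2017) corrected its bias by anisotropic twicing and recovered small subunits absent from the homolog. We ask how large such a subunit can be, allowing any estimator, noiseless autocorrelations and a mask that locates the subunit. We work in their Nyquist-truncated basis, without imposed symmetry, in the limit of high resolution. The answer is a density condition: at relative radius $r=\cos\theta$, the mask may cover at most a fraction $(\tan\theta-\theta)/2\pi$ of the sphere.

If the condition fails on a set of radii of positive measure, then for every homolog a positive fraction of the degrees of freedom in the mask is lost. Adding or subtracting these components gives exactly the same autocorrelations, at any amplitude. This happens for every mask larger than 5.18% of the support ball, and for every ball-shaped mask that touches its boundary. If the condition holds, and the homolog is perturbed by white noise of any fixed relative size, the lost fraction is zero. For such homologs we also find the lost fraction exactly whenever the spherical sections of the mask have diameter below $120^\circ$. In both cases it equals the best relative mean squared error for an infinitesimal Gaussian subunit.

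## 1. Introduction

Molecular replacement completes a partly known crystal structure by combining measured Fourier magnitudes with the phases of a model. The magnitudes supply half of the real parameters of the structure, and a feature missing from the model returns at about half its height. Twicing restores the height (Main, 1979).

In cryo-EM the magnitudes are replaced by Kam's autocorrelation matrices $C_l=A_lA_l^T$, where $A_l$ holds the coefficients of degree $l$ of the unknown structure $A$ (Kam, 1980). Orthogonal Extension (OE) estimates $A=B+E$ from these matrices and a homolog $B$ (Bhamre, Zhang & Singer, 2015). For square coefficient matrices, Bhamre, Zhang & Singer (2017) computed the first-order bias of the least squares estimator and removed it by anisotropic twicing. In their reconstructions $E$ is a small subunit on the outside of the molecule. They also suggest, from a parameter count, that the problem may be easier than phase retrieval.

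Their estimators treat each degree separately and do not use the fact that $E$ is localized. One might expect a better estimator, given a mask $\Omega$ containing the subunit, to succeed whenever the mask has fewer degrees of freedom than the data. We show that this is false, and find the condition that replaces it.

Scale the support of the molecule to the unit ball, and let $\omega(r)$ be the fraction of the sphere of radius $r$ that lies in $\Omega$. The condition is

$$
\omega(r)\le\omega_*(r):=\frac1{2\pi}\left(\frac{\sqrt{1-r^2}}{r}-\arccos r\right)\quad\text{for almost every }r\in(0,1). \tag{1}
$$

To lose only a vanishing fraction of the subunit's degrees of freedom at high resolution, (1) is necessary for every homolog and sufficient for a randomly perturbed one.

As an illustration, take a conical sector occupying 5% of the ball. The autocorrelations fix 14.4% of all parameters, so there are almost three equations per unknown. Nevertheless, at least 18% of the sector's degrees of freedom are lost, whatever the homolog.

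The closest earlier results rest on the total parameter count. Elser (2011) counted radial modes to show that intensity correlations underdetermine a spherical particle in X-ray imaging; the function $n$ below appears there. Fan et al. (2024) give the number of independent second-order invariants in cryo-EM. Improving on Bendory & Edidin (2022), Bendory, Dym, Edidin & Suresh (2024) proved that a semi-algebraic prior of smaller dimension than this number determines a generic signal, provided the prior is in generic position. Amir et al. (2025) study the stability of such recovery. A mask is not in generic position, and our theorem measures what this costs. Other work removes the ambiguity by atomic sparsity (Bendory et al., 2023) or non-uniform orientations (Bendory et al., 2026), neither of which is used here. Counting functions concentrated on a set follows H. J. Landau (1967).

Sec. 2 sets up the problem and Sec. 3 describes an estimator that uses the mask. Sec. 4 states the results and Sec. 5 evaluates them for several shapes. The proofs are in the appendix (Sec. 7).

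## 2. Orthogonal Extension with a Mask

Let $\mathbb B$ be the unit ball and $K$ the bandlimit, in radians per unit length. Let $R_{l,s}$ be the $s$-th positive zero of the spherical Bessel function $j_l$. Let $S_l$ be the largest $s$ with $R_{l,s+1}\le K$, or zero if there is none. Then $S_l\le K$, and $S_l=0$ for $l\ge K$.

As in Bhamre et al. (2017), structures belong to the space $\mathcal H\subset L^2(\mathbb R^3)$ of real functions whose Fourier transforms vanish for $|k|>K$ and are combinations of

$$
j_l(R_{l,s}|k|/K)\,Y_l^m(k/|k|),\qquad |m|\le l,\quad 1\le s\le S_l .
$$

We normalize this basis and absorb the factors $i^l$. A structure $A$ is then a list of real $S_l\times(2l+1)$ matrices $A_l$, with $\|A\|^2=\sum_l\|A_l\|_F^2$. The data are $C(A)=(A_lA_l^T)_l$.

For a homolog $B$, define

$$
\mathcal L_BE=(B_lE_l^T+E_lB_l^T)_l,\qquad\text{so that}\qquad C(B+E)-C(B-E)=2\mathcal L_BE . \tag{2}
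$$

This polarization identity is standard in phase retrieval. We call the elements of $\mathcal G=\{E\in\mathcal H:\mathcal L_BE=0\}$ *ghosts*. If $E$ is a ghost of any amplitude, an estimator based on $B$ and $C$ returns the same answer for $B+E$ and $B-E$. For one of them its error is at least $\|E\|$, which is the error of the homolog itself.

A *mask* is a Borel set $\Omega\subset\mathbb B$ of positive volume. Its *sections* are $\Omega_r=\{u\in\mathbb S^2:ru\in\Omega\}$, with normalized area $\omega(r)$. The mask is *narrow* if every section has angular diameter less than $2\pi/3$.

A nonzero bandlimited function cannot vanish outside $\Omega$, so we allow a small leakage $\eta$. Let $\mu_1,\mu_2,\dots$ be the eigenvalues of the quadratic form $\|1_{\Omega^c}E\|^2$ on $\mathcal G$, and put

$$
g(B,\eta)=\#\{j:\mu_j\le\eta\}.
$$

This is the largest dimension of a space of ghosts each of which has at least $1-\eta$ of its energy in the mask. The same count on all of $\mathcal H$ is $(V+o(1))K^3$, where $V=|\Omega|/6\pi^2$ (see Sec. 7.5). Thus $g/VK^3$ is the fraction of the mask's degrees of freedom that is lost.

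## 3. The Masked Least Squares Estimator

Put $\|E\|_\eta^2=\|E\|^2+\eta^{-1}\|1_{\Omega^c}E\|^2$. We model the subunit as $E=\varepsilon E^\circ$, where $E^\circ$ is independent of $B$ and has density proportional to $\exp(-\|E^\circ\|_\eta^2/2)$ on $\mathcal H$. The variance per degree of freedom is about $\varepsilon^2$ inside the mask and $\eta\varepsilon^2$ outside. As in the analysis of twicing, we let $\varepsilon\to0$.

### 3.1. Algorithm 1: Orthogonal Extension with a Mask

Given $B$, $C=C(A)$, $\Omega$ and $\eta$:

1. Compute $F=\mathcal L_B^+(C-C(B))$, where $\mathcal L_B^+$ is the pseudoinverse of $\mathcal L_B$ on $\mathcal H$.
2. Find the element $\hat E$ of $F+\mathcal G$ that minimizes $\|\hat E\|_\eta$.
3. Return $\hat A=B+\hat E$.

Both steps are linear least squares problems. The second one couples the degrees $l$.

## 4. The Density Threshold

For $0\le x\le1$, define a measure on $[0,1]$ and its total mass by

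$$
d\nu_x(r)=\frac1\pi\sqrt{1-x^2/r^2}\;1_{r>x}\,dr,\qquad n(x)=\frac{\sqrt{1-x^2}-x\arccos x}{\pi}.
$$

Informally, $K\nu_x(J)$ radial functions of degree $l=Kx$ are located at radii in $J$. Note that $\omega_*(r)=n(r)/2r$. Let

$$
\Gamma=\int_0^1\gamma_\omega(x)\,dx,\qquad 
\gamma_\omega(x)=\sup_{J}\left[2x\int_J\omega\,d\nu_x-\nu_x(J)\,n(x)+\tfrac12\nu_x(J)^2\right], \tag{3}
$$

where $J$ ranges over the Borel subsets of $[0,1]$.

A *smoothed homolog* is $B=B^\circ+\xi$, where $B^\circ\in\mathcal H$ is arbitrary subject to $\|B^\circ\|\le MK$, the constant $M$ is fixed, and $\xi$ has independent $N(0,1/K)$ coefficients. The norm of $\xi$ is of order $K$, and $g$ is unchanged by rescaling $B$. This definition therefore covers any structure perturbed by white noise of a fixed relative size, however small.

**Theorem 4.1.** *Let $\Omega$ be a mask and $0<\eta\le1/16$.*

*(a) Uniformly over all homologs,*

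$$\liminf_{K\to\infty}\ \inf_{B\in\mathcal H}\frac{g(B,\eta)}{K^3}\ge\Gamma .$$

*(b) $\Gamma=0$ if and only if (1) holds.*

*(c) If $\Omega$ satisfies (1), or if $\Omega$ is narrow, then for smoothed homologs*

$$\limsup_{K\to\infty}\frac{\mathbb E\,g(B,\eta)}{K^3}\le\Gamma+\frac{80(1+M^2)}{\log(1/\eta)} .$$

The bracket in (3) counts the unknowns at radii in $J$, minus the entries of a symmetric matrix that involve those radii. Condition (1) has a similar meaning. The finest angular detail at radius $r$ has degree about $Kr$, with $2Kr\,\omega(r)$ unknowns per radial function and degree. Only the $Kn(r)$ radial functions further out carry that degree and can serve as references.

The substance of (c) is that this count is the only obstruction, although a mask is a highly structured constraint.

### 4.1. The best mean squared error

**Theorem 4.2.** *Let $A=B+E$ follow the model of Sec. 3, and suppose that each $B_l$ has full rank. The limit*

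$$
e(B,\eta)=\lim_{\varepsilon\to0}\ \inf_{\hat A}\frac{\mathbb E_E\|\hat A-A\|^2}{\mathbb E_E\|E\|^2}
$$

*exists, where the infimum is over all measurable functions of $C(A)$, which may depend on $B,\Omega,\eta,\varepsilon$. Algorithm 1 attains it. Moreover,*

$$
\liminf_{K\to\infty}\inf_B e(B,\eta)\ge\frac\Gamma V-O(\eta).
$$

*Under the assumptions of Theorem 4.1(c),*

$$
\limsup_{K\to\infty}\mathbb E\,e(B,\eta)\le\frac\Gamma V+O\!\left(\frac1{\log(1/\eta)}\right).
$$

*Here $\eta\to0$, and the implied constants depend only on $\Omega$ and $M$.*

The lower bound applies to least squares, twicing, anisotropic twicing and any refinement of them that uses the same data. It is consistent with the unbiasedness of anisotropic twicing, which concerns the average of the estimate over random orthogonal matrices.

### 4.2. The setting without a mask

If $B_l$ has full rank, its ghosts form a space of dimension $\binom{2l+1}2-\binom{(2l+1-S_l)_+}2$. Inserting the radial count (6) below into this known formula gives

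$$
\frac{\dim\mathcal G}{\dim\mathcal H}\longrightarrow\frac{9\pi}4\int_0^1\left[4x^2-(2x-n(x))_+^2\right]dx\approx0.856 .
$$

The autocorrelations thus fix 14.4% of the parameters, compared with one half in crystallography.

For $\Omega=\mathbb B$ we have $g=\dim\mathcal G-o(K^3)$. Hence $g/K^3$ tends to a limit strictly greater than $\Gamma=\int_0^1(2xn-n^2/2)_+\,dx$. Some restriction on the mask is therefore needed in Theorem 4.1(c).

## 5. Examples

The numbers in this section are evaluations of (1) and (3).

### 5.1. The largest admissible mask

We have $\omega_*(r)\ge1$ exactly for $r\le r_*\approx0.1284$. Beyond this radius the threshold falls quickly.

| $r$ | 0.2 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\omega_*(r)$ | 0.562 | 0.305 | 0.109 | 0.036 | 0.0053 |

The largest fraction of the ball occupied by a mask satisfying (1) is

$$
\int_0^13r^2\min(1,\omega_*(r))\,dr=\frac{(1-r_*^2)^{3/2}}{6\pi}\approx0.05175 .
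$$

This is little more than a third of what the total parameter count allows.

### 5.2. A ball-shaped subunit

A ball of radius $\rho$ centered at distance $h\ge\rho$ from the origin has $\omega(r)=(\rho^2-(r-h)^2)_+/4rh$. Condition (1) becomes

$$\rho^2\le\min_{0\le r\le1}\left[(r-h)^2+2h\,n(r)\right].$$

The critical radius is about $0.29$ at $h=0.5$ and $0.16$ at $h=0.8$. For a concentric ball it is $r_*$.

Near the boundary, $\omega_*(r)\sim\frac{\sqrt2}{3\pi}(1-r)^{3/2}$. A ball tangent to the boundary has $\omega(r)$ of order $1-r$, so it violates (1) however small it is.

### 5.3. A conical sector

If $\omega$ is constant, the bracket in (3) is a convex function of $\nu_x(J)$. Hence $\Gamma=\int_0^1(2x\omega n-n^2/2)_+\,dx$, which is positive for every $\omega>0$. The circular sector with $\omega=0.05$ is narrow and has $\Gamma/V\approx0.186$.

## 6. Conclusion

Correcting the bias of OE can restore the scale of a missing subunit, but no estimator can restore its ghost components. Condition (1) says when these form a positive fraction of the subunit. It is most restrictive near the boundary of the support, where ligands are often attached.

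The lower bound holds for every homolog and at every amplitude. The matching upper bound is asymptotic in the resolution and needs a random component throughout the support ball. It allows $o(K^3)$ ghosts, and the resulting recovery guarantee is first order in $E$. We have not determined the exact lost fraction for general masks that violate (1) and are not narrow. Positivity, atomicity and point-group symmetry are additional information to which our bounds do not apply.

## 7. Appendix: Proofs of Theorems 4.1 and 4.2

### 7.1. A separable model of the basis and the mask

Fix $\Omega$ and $\eta$, and let $q$ be an auxiliary integer. A quantity is $o(K^p)$ if its ratio to $K^p$ tends to zero when first $K\to\infty$ and then $q\to\infty$, in the sense $\lim_q\limsup_K|\cdot|=0$. For operators, $X\approx X'$ means $\|X-X'\|_F^2=o(K^3)$. In that case, for fixed $\delta>0$, we have $\|(X-X')f\|\le\delta\|f\|$ on a subspace of codimension $o(K^3)$.

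Let $\Pi$ be the projector onto $\mathcal H$. Expanding in any real orthonormal basis of $L^2(r^2dr)$, formula (2) defines $\mathcal L_BE$ for all $B,E\in L^2(\mathbb R^3)$. We extend it bilinearly, without conjugation, to complex functions. Then

$$
\|\mathcal L_B\|_{\rm op}\le2\max_l\|B_l\|_{\rm op},\qquad\|\mathcal L_B\Pi\|_F^2\le4\sum_lS_l\|B_l\|_F^2\le4K\|B\|^2. \tag{4}
$$

**Shells.** Let $I_a=((a-1)/q,a/q]$ for $1\le a\le q$. Choose $r_a\in I_a$, and put $\Sigma_a=\Omega_{r_a}$ and $\omega_a=\omega(r_a)$. Let $\Omega'$ have section $\Sigma_a$ throughout $I_a$, and let $\omega'$ be its area function.

We choose the $r_a$ so that $\int_0^1\operatorname{area}(\Omega_r\triangle\Omega'_r)\,dr\to0$ as $q\to\infty$. This holds on average for uniformly random $r_a$, by continuity of translation in $L^1$. If (1) holds, we may also require $\omega_a\le\omega_*(r_a)$.

**Bands.** Let $\Lambda_b=\{l:(b-1)K/q\le l<bK/q\}$ for $2\le b\le q$. Let $P_l$ project onto the spherical harmonics of degree $l$, and put $Y_b=\sum_{l\in\Lambda_b}P_l$.

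Set $N_{ab}=\lfloor K\nu_{b/q}(I_a)\rfloor$, which vanishes unless $a>b$. Let $Q_{ab}$ project $L^2(r^2dr)$ onto the span of the orthonormal functions

$$
f_{as}(r)=\sqrt{2q}\;r^{-1}\sin(\pi sqr)\,1_{I_a}(r),\qquad1\le s\le N_{ab}.
$$

Let $T_{ab}=Y_b1_{\Sigma_a}Y_b$, and let $U_{ab}$ be its spectral projector for eigenvalues above $1/2$. Define

$$
\Pi'=\sum_{a,b}Q_{ab}\otimes Y_b,\qquad T=\sum_{a,b}Q_{ab}\otimes T_{ab},\qquad U=\sum_{a,b}Q_{ab}\otimes U_{ab}.
$$

Lemma 7.1 shows that

$$
\Pi\approx\Pi',\qquad1_\Omega\Pi\approx U\approx T^{1/2},\qquad\operatorname{tr}U=VK^3+o(K^3). \tag{5}
$$

**Rows.** Call the pairs $i=(a,s)$ with $s\le N_{ab}$ the *rows* of band $b$. There are $N_b=Kn(b/q)+O(q)$ of them, and $N_b\le K$.

The squared Frobenius distance between two projectors is at least the difference of their ranks. Applying this in each degree to $\Pi\approx\Pi'$ gives $\sum_b\sum_{l\in\Lambda_b}(2l+1)|S_l-N_b|=o(K^3)$. Since $|S_l-N_b|\le K$, it follows that

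$$
\sum_b\sum_{l\in\Lambda_b}|S_l-N_b|=o(K^2). \tag{6}
$$

Give row $i=(a,s)$ the *demand* $d_i=2(b-1)K\omega_a/q$. Then $d_i\le(2l+1)\omega_a$ for $l\in\Lambda_b$. Put

$$
\Delta_b=\max_J\Big[\sum_{i\in J}d_i-|J|N_b+\tfrac12|J|^2\Big],
$$

where $J$ ranges over sets of rows of band $b$.

The bracket is convex in the numbers of rows taken from each shell, so some maximizer is a union of whole shells. The same is true for $\gamma_{\omega'}$. Therefore $\Delta_b=K^2\gamma_{\omega'}(b/q)+O(K^2/q+qK)$.

Also $|\gamma_\omega-\gamma_{\omega'}|\le\|\omega-\omega'\|_{L^1}$, and $\gamma_\omega$ is continuous because $\nu_x$ is continuous in total variation. Riemann sums now give

$$
\sum_b|\Lambda_b|\Delta_b=\Gamma K^3+o(K^3),\qquad\sum_b|\Lambda_b|\sum_id_i=VK^3+o(K^3). \tag{7}
$$

The second formula uses $\iint2x\,\omega\,d\nu_x\,dx=\frac2{3\pi}\int_0^1r^2\omega\,dr=V$.

### 7.2. Construction of ghosts: Theorem 4.1(a)

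In each band choose a maximizer $J_b$ that is a union of shells. Let $\mathcal U$ be the sum of the ranges of $Q_{ab}\otimes U_{ab}$ over these shells and all bands. By Lemma 7.1,

$$\dim\mathcal U\ge\sum_b|\Lambda_b|\sum_{i\in J_b}d_i-o(K^3).$$

For $F\in\mathcal U$, put $E=\Pi F$. In each degree, $\Pi$ acts on the radial factor only. So for $l\in\Lambda_b$, the columns of $E_l$ lie in a fixed subspace of $\mathbb R^{S_l}$, of dimension $t\le\min(|J_b|,S_l)$. In all other degrees $E_l=0$.

The quadratic form of $B_lE_l^T+E_lB_l^T$ vanishes on the orthogonal complement of that subspace. Whatever $B$ is, the number of linear conditions needed to make this matrix zero is therefore at most

$$
tS_l-\binom t2\le\int_0^{|J_b|}(S_l-u)_+\,du+K\le|J_b|N_b-\tfrac12|J_b|^2+K|S_l-N_b|+K .
$$

By (6) and (7), the $F\in\mathcal U$ for which $\Pi F$ is a ghost form a space of dimension at least $\Gamma K^3-o(K^3)$.

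We have $UF=F$. By (5), after discarding $o(K^3)$ further dimensions, $\|1_\Omega E-F\|\le\frac\eta2\|F\|$. On the remaining space $F\mapsto E$ is injective, and

$$\|1_\Omega E\|^2\ge(1-\eta)\|F\|^2\ge(1-\eta)\|E\|^2.$$

None of the error terms depends on $B$, which proves (a). ∎

### 7.3. Vanishing of $\Gamma$: Theorem 4.1(b)

Suppose (1) holds. For almost every $r>x$,

$$2x\,\omega(r)\le n(r)=\nu_r([r,1])\le\nu_x([r,1]).$$

Therefore

$$
2x\int_J\omega\,d\nu_x\le(\nu_x\otimes\nu_x)\{(r,r'):r\in J,\ r'>r\}\le\nu_x(J)\big(n(x)-\nu_x(J)\big)+\tfrac12\nu_x(J)^2 ,
$$

and $\gamma_\omega(x)=0$.

Suppose (1) fails. For some $\delta>0$, the set $Z=\{r:2r\omega(r)>n(r)+2\delta\}$ has a density point $r_0\in(0,1)$. Take $J=Z\cap[r_0,r_0+h]$ with $h$ small. For all $x\in(r_0-h,r_0)$ we then have $2x\,\omega(r)>n(x)+\delta$ on $J$. Hence $\gamma_\omega(x)\ge\delta\nu_x(J)>0$ on an interval. Since $\gamma_\omega\ge0$ everywhere, $\Gamma>0$. ∎

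### 7.4. The matching upper bound: Theorem 4.1(c)

Let $\beta=1/\eta$. For an operator $G$ of finite rank, put $\Phi(G)=\log\det(I+\beta G^*G)$. We use three facts.

* Multiplying $G$ by a contraction does not increase $\Phi$.
* $|\Phi(G)-\Phi(G')|\le\sqrt{\beta\operatorname{rank}(G-G')}\,\|G-G'\|_F$. This follows from Mirsky's inequality for singular values, because $\log(1+\beta s^2)$ is $\sqrt\beta$-Lipschitz in $s$.
* If $G(w)$ is a matrix polynomial, then $\Phi(G(0))$ is at most the mean of $\Phi(G(w))$ over $|w|=1$. By the Cauchy–Binet formula, $\Phi(G(w))$ is the logarithm of a sum of squared moduli of polynomials, so it is subharmonic.

The last device is familiar from Herman's (1983) bound on Lyapunov exponents. We now bound $\Phi(\mathcal L_B\Pi U)$ from both sides.

**Step 1: ghosts make $\Phi$ small.** By (5) and the definition of $g$, there is a space $W\subset\mathcal G$ of dimension at least $g-o(K^3)$ on which

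$$\|E-UE\|\le\|1_{\Omega^c}E\|+\|(1_\Omega\Pi-U)E\|\le2\sqrt\eta\,\|E\|.$$

Since $\eta\le1/16$, the vector $F=UE$ satisfies $\|F\|\ge\|E\|/2$. So $F\mapsto F-E$ is a well-defined linear map on $UW$, of norm at most $4\sqrt\eta$.

For $G=\mathcal L_B\Pi U$ we have $GF=\mathcal L_B\Pi(F-E)$. Hence $\beta\|G|_{UW}\|_F^2\le16\|\mathcal L_B\Pi\|_F^2$.

Extend an orthonormal basis of $UW$ to one of the range of $U$, and apply Hadamard's inequality. Use $\log(1+\beta s)\le\beta s$ on the first group of vectors and $\log(1+\beta s)\le\log\beta+s$ on the rest. This gives

$$\Phi(G)\le(\operatorname{tr}U-\dim W)\log\beta+17\|\mathcal L_B\Pi\|_F^2.$$

For large $K$ we have $\mathbb E\|B\|^2\le(1+M^2)K^2$. By (4) and (5),

$$
\mathbb E\,\Phi(\mathcal L_B\Pi U)\le(VK^3-\mathbb Eg)\log\beta+68(1+M^2)K^3+o(K^3). \tag{8}
$$

**Step 2: reduction to complex Gaussian noise.** Let $\xi'$ be an independent copy of $\xi$. Put $Z=(\xi+\mathrm i\xi')/2$ and $B(w)=Z+wB^\circ+w^2\bar Z$.

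For $w=e^{\mathrm it}$ we have $w^{-1}B(w)=B^\circ+\xi\cos t+\xi'\sin t$, which has the law of $B$. By subharmonicity,

$$\mathbb E\,\Phi(\mathcal L_B\Pi U)\ge\mathbb E\,\Phi(\mathcal L_Z\Pi U).$$

Realize $Z$ as $\Pi\zeta$, where $\zeta$ is circular complex white noise of variance $1/2K$ on the sum of the ranges of $\Pi$ and $\Pi'$. Put $Z'=\Pi'\zeta$. Then

$$
\mathcal L_Z\Pi U-\mathcal L_{Z'}T^{1/2}=\mathcal L_{Z-Z'}\Pi U+\mathcal L_{Z'}(\Pi U-T^{1/2}).
$$

By (4) and (5), both terms have expected squared Frobenius norm $o(K^3)$. For the first, $\mathbb E\|Z-Z'\|^2=\|\Pi-\Pi'\|_F^2/2K$. For the second, $\Pi U\approx\Pi'U=U\approx T^{1/2}$, and the standard tail bound for norms of Gaussian matrices gives $\mathbb E\max_l\|Z'_l\|_{\rm op}^2=O(1)$. All ranks are $O(K^3)$, so

$$
\mathbb E\,\Phi(\mathcal L_B\Pi U)\ge\mathbb E\,\Phi(\mathcal L_{Z'}T^{1/2})-o(K^3). \tag{9}
$$

**Step 3: ordering the rows.** For each $l\in\Lambda_b$ we choose a bijection $\pi_l$ from the rows of band $b$ to $\{0,\dots,N_b-1\}$. It will depend only on $b$ and on $l\bmod3$. Write $\bar\pi(i)$ for the mean of its three values at row $i$. We can arrange that

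$$
\sum_b|\Lambda_b|\sum_i\min(d_i,\bar\pi(i))\ge(V-\Gamma)K^3-o(K^3). \tag{10}
$$

If (1) holds, use a single ordering in each band, with the outer shells first. A row in shell $a>b$ then satisfies

$$
\pi_l(i)\ge K\nu_{b/q}([a/q,1])-q\ge Kn(a/q)-q,\qquad d_i\le2Kr_a\omega_a\le Kn(r_a).
$$

Since $|n'|\le1/2$, we get $d_i-\pi_l(i)\le K/2q+q$, and (10) follows from (7).

If (1) fails, the mask is narrow. We then take the three orderings of Lemma 7.2, and (10) again follows from (7).

**Step 4: separating the rows.** Write the component of $F$ in the range of $\sum_aQ_{ab}\otimes Y_b$ as $\sum_if_i\otimes F_i$. Put $T_i=T_{ab}$ for a row $i$ in shell $a$. Let $z_{j,l}$ be row $j$ of $Z'_l$, regarded as a harmonic of degree $l$. These vectors are independent circular Gaussians with covariance $P_l/2K$.

In degree $l$, keep only the entries $(i,j)$ of $\mathcal L_{Z'}T^{1/2}F$ with $\pi_l(j)<\pi_l(i)$. This does not increase $\Phi$. The retained entries are the values at $w=1$ of

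$$
z_{j,l}^TT_i^{1/2}F_i+w^{\pi_l(i)-\pi_l(j)}\,z_{i,l}^TT_j^{1/2}F_j. \tag{11}
$$

For $|w|=1$, the map (11) is obtained from the one at $w=1$ by replacing each $z_{j,l}$ with $w^{\pi_l(j)}z_{j,l}$ and multiplying each entry by a phase. Neither operation changes the law of $\Phi$.

At $w=0$, the map (11) is the direct sum of the maps

$$G_i:F_i\mapsto\big(z_{j,l}^TT_i^{1/2}F_i\big)_{l\in\Lambda_b,\ \pi_l(j)<\pi_l(i)}.$$

By subharmonicity,

$$
\mathbb E\,\Phi(\mathcal L_{Z'}T^{1/2})\ge\sum_b\sum_i\mathbb E\,\Phi(G_i). \tag{12}
$$

**Step 5: a single row.** Fix $q$, and consider a row $i=(a,s)$ of band $b$ with $d_i>0$ and $\bar\pi(i)>0$. Other rows contribute nothing to (10), and have $\Phi(G_i)\ge0$. Of the $\pi_l(i)$ functionals of degree $l$, keep

$$
k_l=\left\lfloor(1-1/q)\min\big(1,d_i/\bar\pi(i)\big)\,\pi_l(i)\right\rfloor .
$$

This sequence has period 3 and mean $\bar k\le(1-1/q)d_i$. For large $K$, its sum $k$ over $\Lambda_b$ satisfies

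$$
(1-1/q)|\Lambda_b|\min(d_i,\bar\pi(i))-O(K)\le k\le2|\Lambda_b|d_i. \tag{13}
$$

We have $\Phi(G_i)\ge k\log\beta+\log\mathcal D$, where $\mathcal D$ is the Gram determinant of the $k$ retained vectors $T_i^{1/2}z_{j,l}$.

By the addition theorem, $\operatorname{tr}(P_l1_{\Sigma_a})=(2l+1)\omega_a$. A retained vector of degree $l$ therefore has mean squared norm $(2l+1)\omega_a/2K\ge d_i/2K$. Its covariance, normalized to trace one, is

$$
\Theta_l=\frac{T_i^{1/2}P_lT_i^{1/2}}{(2l+1)\omega_a},\qquad\|\Theta_l\|_{\rm op}\le\frac1{d_i}.
$$

Let $H=\sum_{l\in\Lambda_b}k_lP_l$. Then $\sum k_l\Theta_l\preceq d_i^{-1}T_i^{1/2}HT_i^{1/2}$. The right side has the same nonzero eigenvalues as $d_i^{-1}H^{1/2}1_{\Sigma_a}H^{1/2}$, and hence as $d_i^{-1}1_{\Sigma_a}H1_{\Sigma_a}$. Extending $k_l$ periodically to all $l\ge0$,

$$
d_i^{-1}1_{\Sigma_a}H1_{\Sigma_a}\preceq(1-1/q)I+d_i^{-1}1_{\Sigma_a}\sum_{l\ge0}(k_l-\bar k)P_l\,1_{\Sigma_a}.
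$$

If (1) holds, $k_l$ is constant and the last term is zero. Otherwise Lemma 7.3 bounds its Frobenius norm by a constant depending only on $\Sigma_a$. In both cases, at most $h$ eigenvalues of $\sum k_l\Theta_l$ exceed $1-1/2q$, where $h$ is independent of $K$ and $i$.

Project all retained vectors orthogonally to the corresponding eigenvectors. This does not increase $\mathcal D$. Each projected $\Theta_l$ has trace at least $1-h/d_i$. Since $d_i\ge2K\omega_a/q$ and there are finitely many shells, this trace exceeds $1-1/2q$ for large $K$, uniformly over the rows considered.

Once they are renormalized to trace one, the $k$ projected covariances therefore sum to at most $I$. The projected vectors have mean squared norm at least $d_i/4K$. Lemma 7.4, applied in dimension $\operatorname{tr}Y_b\le3K|\Lambda_b|$, gives

$$
\mathbb E\log\mathcal D\ge k\log\frac{d_i}{4K}-6K|\Lambda_b|\ge-9K|\Lambda_b| .
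$$

The last inequality uses (13), $d_i\le 2K$ and $t\log t\ge-1/e$.

Now sum over all rows and bands, and use (9), (10), (12) and (13):

$$
\mathbb E\,\Phi(\mathcal L_B\Pi U)\ge(V-\Gamma)K^3\log\beta-9K^3-o(K^3).
$$

Comparison with (8) proves (c). ∎

### 7.5. Proof of Theorem 4.2

Fix $K$ and $B$. Let $P_\eta$ project $\mathcal H$ onto $\mathcal G$, orthogonally for the norm $\|\cdot\|_\eta$. Then $P_\eta E^\circ$ is independent of the coset $E^\circ+\mathcal G$, and

$$
\mathcal R:=\mathbb E\|P_\eta E^\circ\|^2=\sum_j\frac{\eta}{\eta+\mu_j}.
$$

**Algorithm 1.** Put $\Psi(E)=E+\mathcal L_B^+C(E)$. Since $C(B+E)-C(B)=\mathcal L_BE+C(E)$, the coset in Algorithm 1 is $\Psi(E)+\mathcal G$. Thus $\hat E=(I-P_\eta)\Psi(E)$ and $E-\hat E=P_\eta E+O(\|E\|^2)$. The mean squared error, divided by $\varepsilon^2$, tends to $\mathcal R$.

**Arbitrary estimators.** Because each $B_l$ has full rank, the differential of $C$ has constant rank near $B$. By the constant rank theorem, $C$ maps a small neighborhood of $B$ onto a manifold tangent to the range of $\mathcal L_B$. The map $\mathcal L_B^+$ is locally injective on this manifold. So for $E$ in a fixed neighborhood of zero, the data are a function of the coset $\Psi(E)+\mathcal G$.

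The vectors $E$ and $\Psi(E)$ have the same Euclidean projection onto $\mathcal G$. The error of any estimator is at least its error in this projection.

Since $\Psi(0)=0$ and $D\Psi(0)=I$, the law of $\Psi(\varepsilon E^\circ)/\varepsilon$ converges to that of $E^\circ$ in total variation. This follows from a change of variables and Scheffé's lemma. Divide the squared error by $\varepsilon^2$ and truncate it at a level $L$. Uniformly over estimators, the limiting risk is then at least the truncated risk for estimating the projection of $E^\circ$ from $E^\circ+\mathcal G$.

Given the coset, that projection is a known shift of the centered Gaussian $P_\eta E^\circ$. By Anderson's inequality, the truncated risk is at least $\mathbb E\min(L,\|P_\eta E^\circ\|^2)$. Letting $L\to\infty$ shows that $e(B,\eta)=\mathcal R/\mathbb E\|E^\circ\|^2$.

**High resolution.** By (5), $\Pi1_\Omega\Pi\approx U$. Hence $VK^3+o(K^3)$ of its eigenvalues cluster at one, and all but $o(K^3)$ of the others cluster at zero. It follows that $\mathbb E\|E^\circ\|^2=(V+O(\eta))K^3+o(K^3)$. Finally,

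$$
\frac{g(B,\eta^2)}{1+\eta}\le\mathcal R\le g(B,\sqrt\eta)+\sqrt\eta\,\dim\mathcal H .
$$

A smoothed homolog has full-rank blocks almost surely, so Theorem 4.1 gives both bounds. ∎

### 7.6. Lemmas

**Lemma 7.1.** *The relations (5) hold. Moreover, for fixed $q$, $(\operatorname{tr}U_{ab}-\omega_a\operatorname{tr}Y_b)/K^2\to0$ as $K\to\infty$.*

*Proof.* We use the rearrangement argument of Li & Yau (1983). Suppose that $0\le\rho\le1$ on $\mathbb R^3$, that $\int\rho=|\mathbb B|+o(1)$, and that $\int|y|^2\rho\le\frac35|\mathbb B|+o(1)$. Then

$$\int\big||y|^2-1\big|\,|\rho-1_{\mathbb B}|=\int(|y|^2-1)(\rho-1_{\mathbb B})\le o(1).$$

Since $|\rho-1_{\mathbb B}|\le1$, it follows that $\rho\to1_{\mathbb B}$ in $L^1$.

Let $Q$ project onto all functions with bandlimit $K$. Its kernel has constant diagonal $\kappa=K^3/6\pi^2$. Since $\Pi\preceq Q$, the function $\rho(y)=\Pi(y,y)/\kappa$ lies in $[0,1]$.

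The Fourier transform of a basis function $\psi$ of $\mathcal H$ is a Dirichlet eigenfunction of the ball of radius $K$. Hence $\int|y|^2\psi^2=R_{l,s}^2/K^2$. By Weyl's law, the number of triples $(l,m,s)$ with $R_{l,s}\le t$ is asymptotic to $2t^3/9\pi$. Omitting the last $s$ in each degree removes only $O(K^2)$ triples. As $\kappa|\mathbb B|=2K^3/9\pi$, both moment conditions hold, and $\rho\to1_{\mathbb B}$. Consequently

$$
\|\Pi-1_{\mathbb B}Q\|_F^2=\operatorname{tr}\Pi+\kappa|\mathbb B|-2\operatorname{tr}(1_{\mathbb B}\Pi)=o(K^3),\qquad\|1_\Omega\Pi\|_F^2=VK^3+o(K^3).
$$

Next, the functions $\varphi=f_{as}Y_l^m$ spanning the range of $\Pi'$ are orthonormal and supported in $\mathbb B$. With the unitary Fourier transform, Bessel's inequality shows that $\rho'(y)=6\pi^2\sum_\varphi|\hat\varphi(Ky)|^2$ is at most one. Also

$$\|\nabla\varphi\|^2\le\pi^2q^2s^2+l(l+1)q^2/(a-1)^2.$$

Riemann sums with bounded integrands give

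$$
\frac{\operatorname{tr}\Pi'}{K^3}=\iint2x\,d\nu_x\,dx+o(1)=\frac2{9\pi}+o(1),
$$

$$
\frac1{K^5}\sum_\varphi\|\nabla\varphi\|^2\le\iint2x\Big(\frac13+\frac{2x^2}{3r^2}\Big)d\nu_x(r)\,dx+o(1)=\frac35\cdot\frac2{9\pi}+o(1).
$$

Thus $\rho'\to1_{\mathbb B}$, and

$$\|\Pi'-1_{\mathbb B}Q\|_F^2=\operatorname{tr}\Pi'+\kappa|\mathbb B|-2\operatorname{tr}(\Pi'Q)=o(K^3).$$

This proves $\Pi\approx\Pi'$.

Now fix $q$, and let $\phi$ be a polynomial on the sphere. By the addition theorem, $\|(1_{\Sigma_a}-\phi)Y_b\|_F^2$ equals $\operatorname{tr}Y_b$ times the mean of $(1_{\Sigma_a}-\phi)^2$. The operator $(I-Y_b)\phi Y_b$ has norm at most $\|\phi\|_\infty$ and rank $O(K\deg\phi)$. Since polynomials are dense in $L^2(\mathbb S^2)$,

$$
K^{-2}\operatorname{tr}(T_{ab}-T_{ab}^2)=K^{-2}\|(I-Y_b)1_{\Sigma_a}Y_b\|_F^2\to0 .
$$

Comparing eigenvalues shows that each of

$$\|1_{\Sigma_a}Y_b-U_{ab}\|_F^2,\qquad\|T_{ab}^{1/2}-U_{ab}\|_F^2,\qquad|\operatorname{tr}U_{ab}-\operatorname{tr}T_{ab}|$$

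is at most $2\operatorname{tr}(T_{ab}-T_{ab}^2)$. As $\operatorname{tr}T_{ab}=\omega_a\operatorname{tr}Y_b$, this proves the last assertion of the lemma. It also gives $1_{\Omega'}\Pi'\approx U\approx T^{1/2}$.

Finally, $\|(1_\Omega-1_{\Omega'})\Pi\|_F^2\le\kappa|\Omega\triangle\Omega'|$. Hence $1_\Omega\Pi\approx1_{\Omega'}\Pi'\approx U$, and $\operatorname{tr}U=\|U\|_F^2=VK^3+o(K^3)$. ∎

**Lemma 7.2.** *Let $d_1,\dots,d_N\ge0$ and $\Delta=\max_J[\sum_{i\in J}d_i-|J|N+|J|^2/2]$. There are three bijections $\pi_0,\pi_1,\pi_2$ from $\{1,\dots,N\}$ to $\{0,\dots,N-1\}$ whose mean $\bar\pi$ satisfies*

$$\sum_i\min(d_i,\bar\pi(i))\ge\sum_id_i-\Delta-O(N^{3/2}),$$

*with an absolute implied constant.*

*Proof.* Let each unordered pair of distinct indices have one unit to divide between its two members, and let index $i$ accept at most $d_i$. By the max-flow min-cut theorem, the largest total accepted is

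$$
\min_J\Big[\sum_{i\notin J}d_i+|J|N-\tfrac12|J|(|J|+1)\Big]\ge\sum_id_i-\Delta-\frac N2 .
$$

Give the unused part of each unit to either member of its pair, and let $s_i$ be the total received by $i$. Then $\sum_i\min(d_i,s_i)$ is at least the displayed amount.

Any $k$ indices receive at least $\binom k2$, with equality for $k=N$. These are the inequalities of H. G. Landau (1953) for tournament scores, and they say that $s$ is majorized by $(0,\dots,N-1)$. For a uniformly random $i$, the variable $(s_i+\frac12)/N$ is therefore below the uniform law on $[0,1]$ in convex order.

Mao, Wang & Wang (2019) proved the following. For $p\ge3$, a distribution is that of a sum of $p$ possibly dependent standard uniform variables if and only if it is below the uniform law on $[0,p]$ in convex order. Take such a triple whose mean has the law of $(s_i+\frac12)/N$.

Independently for each $i$, draw $(X_{i,0},X_{i,1},X_{i,2})$ from the conditional law of this triple given that its mean is $(s_i+\frac12)/N$. For each $t$, the laws of the $X_{i,t}$ average over $i$ to the uniform law. In particular, there are almost surely no ties.

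Put $\pi_t(i)=\#\{j:X_{j,t}<X_{i,t}\}$. Given $X_{i,t}$, this is a sum of independent indicators whose mean is within 1 of $NX_{i,t}$. Hence $\mathbb E|\pi_t(i)-NX_{i,t}|\le1+\sqrt N/2$. It follows that $\mathbb E\sum_i|\bar\pi(i)-s_i|=O(N^{3/2})$, so some outcome satisfies the claim. ∎

**Lemma 7.3.** *Let $\Sigma\subset\mathbb S^2$ be a Borel set of diameter less than $2\pi/3$. If $k_l\ge0$ has period 3 and mean $\bar k$, then*

$$\Big\|1_\Sigma\sum_{l\ge0}(k_l-\bar k)P_l\,1_\Sigma\Big\|_F\le c_\Sigma\bar k,$$

*where $c_\Sigma$ depends only on $\Sigma$.*

*Proof.* Write $k_l-\bar k=\alpha e^{2\pi\mathrm il/3}+\bar\alpha e^{-2\pi\mathrm il/3}$, where $|\alpha|\le\bar k$. For $|w|<1$, the kernel of $\sum_lw^lP_l$ at two points an angle $\phi$ apart is the Poisson kernel

$$
\frac{1-w^2}{4\pi\left[(1-we^{\mathrm i\phi})(1-we^{-\mathrm i\phi})\right]^{3/2}} .
$$

For $w=te^{\pm2\pi\mathrm i/3}$, it is bounded uniformly over $0\le t<1$ and $\phi\le\operatorname{diam}\Sigma$. The compressions of these operators to $\Sigma$ thus have bounded Frobenius norms. They converge strongly as $t\to1$, and the bound passes to the limit. ∎

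**Lemma 7.4.** *Let $v_1,\dots,v_k$ be independent circular Gaussian vectors in $\mathbb C^p$. Suppose their covariances $\Theta_j$ have trace one and satisfy $\sum_j\Theta_j\preceq I$. Then their Gram determinant $\mathcal D$ satisfies $\mathbb E\log\mathcal D\ge-2p$.*

*Proof.* Taking traces gives $k\le p$. If $k<p$, add $p-k$ independent Gaussian vectors with covariance $(I-\sum_{j\le k}\Theta_j)/(p-k)$. We now have $p$ positive semidefinite matrices of trace one that sum to $I$. For such matrices, Gurvits (2006) proved that

$$
\frac{\partial^p}{\partial t_1\cdots\partial t_p}\det\Big(\sum_jt_j\Theta_j\Big)\ge\frac{p!}{p^p}.
$$

The left side is multilinear in the $\Theta_j$, so it equals $\mathbb E|\det(v_1,\dots,v_p)|^2$. Since $|\det(v_1,\dots,v_p)|^2\le\mathcal D\prod_{j>k}\|v_j\|^2$, we obtain $\mathbb E\mathcal D\ge e^{-p}$.

A nonnegative Hermitian form $h$ in a circular Gaussian vector is a nonnegative combination of standard exponential variables. The expected logarithm of such a variable is $-0.577\ldots$, so concavity of the logarithm gives $\mathbb E\log h\ge\log\mathbb Eh-1$.

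The determinant $\mathcal D$ is a nonnegative Hermitian form in each $v_j$, and so are its partial expectations. Applying the last inequality to one vector at a time gives $\mathbb E\log\mathcal D\ge\log\mathbb E\mathcal D-k\ge-2p$. ∎
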